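# A SIXTH-ROOT LIMIT ON TIGHTENING REGRET CERTIFICATES FOR HALF-CAPACITY TREATMENT ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regret certificate is an upper confidence bound on the welfare lost by treating a selected set of $k$ members of an $m$-person cohort. A recent construction obtains one from a randomized trial by adding exchange bounds along a maximum-weight matching. We ask how far any method can reduce its worst-case excess over true regret. For a balanced trial, an exact linear effect model with at most $p$ features, a fixed confidence level of at least 90%, and $k=m/2$, the largest possible reduction is a factor $\min\{p^{1/4},m^{1/6}\}\,m^{o(1)}$. The lower bound holds for every trial feature matrix, sample size, and selection rule, and for every cohort whose exchanges are identified. It extends to most other capacities when no member's noise scale is far below the cohort average. A closed-form certificate for the empirical welfare maximizer attains the limit on Gaussian cohorts of suitable dimension. The same exponent bounds the improvement over plug-in estimation of $\|V\vartheta\|_1$ in Gaussian noise, for every matrix $V$ with $m$ rows.

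## 1 INTRODUCTION

A program that can treat only part of a known cohort may use a randomized trial both to choose the recipients and to bound the loss from that choice. Anonymous (2026) gives a finite-sample bound of this kind under a linear treatment effect model. The method bounds the gain from each one-person exchange and aggregates these bounds by matching. Its excess over true regret is of order at most $W\sqrt{\log m}$, where $W$ is the sum of the members' noise scales.

Adding exchange radii treats all estimation errors as if they pointed in the same direction. A method that estimates regret directly could do better, and known results give conflicting indications of how much. If effects are estimated independently, optimal welfare resembles an $\ell_1$ norm, and the improvement is only logarithmic (Lepski et al., 1999; Cai & Low, 2011). In an infinite Gaussian population, optimal welfare is a Euclidean norm, and the improvement is a power of the dimension (Kong et al., 2020). A realized cohort can lie between these cases or have an entirely different geometry. We therefore ask: *over all trials and cohorts, by what factor can a valid procedure reduce the worst-case excess of the matching certificate?*

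When half of the cohort is treated, the answer is $m^{1/6+o(1)}$. Two obstructions produce this exponent. If the cohort is concentrated in $d$ directions, an undetectable Gaussian effect forces an excess of about $Wd^{-1/4}$. If it is spread over $d$ directions, we construct two undetectably different effect distributions whose optimal welfares differ by about $W\sqrt{d/m}$. Every cohort meets one of the two obstructions at $d=m^{2/3}$.

We make three **contributions**. **(i)** We prove the lower bound for every cohort at half capacity, and for most capacities under a lower bound on the members' noise scales. **(ii)** We give a certificate that attains it on Gaussian cohorts, using one trial for both selection and certification. **(iii)** We determine the minimax excess for these cohorts at half capacity and at most other capacities, up to a factor $m^{o(1)}$. The available improvement grows with the dimension until $p=m^{2/3}$ and then declines.

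## 2 RELATED WORK

**Certification of allocations.** The model and benchmark come from Anonymous (2026), which bounds the excess of its certificate but gives no lower bound against general procedures. Casacuberta & Hardt (2026) give sample-complexity guarantees and a certification condition for separately estimated groups. Maiti et al. (2026) prove Gaussian-width lower bounds for *selecting* a good action under a fixed linear design. These do not settle certification, because a large regret may still be estimated accurately.

**Optimal values and nonsmooth functionals.** For $m$ independent unit-variance Gaussian observations, the minimax error for the $\ell_1$ norm of the mean is of order $m/\sqrt{\log m}$ (Cai & Low, 2011, building on Lepski et al., 1999). Wang et al. (2024) allow correlated noise for quadratic functionals and the Euclidean norm. Kong et al. (2020) and Lee et al. (2023) estimate optimal values averaged over a context distribution. Meisami (2026) determines the cost of value estimation for the Euclidean ball and for invertible affine images of the cube. The cube bounds use moment-matching priors with independent coordinates. When $m$ is much larger than $p$, cohort effects cannot be assigned independently. To our knowledge, the bound $W\sqrt{d/m}$ for this regime and the exponent $1/6$ are new.

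**Tools.** The obstruction $d^{-1/4}$ is the classical detection bound (Ingster & Suslina, 2003). Fathi (2018) combines matching moments with iterated Poincaré inequalities to compare a measure with a Gaussian. We use that idea along a path of non-Gaussian priors. Bounding matrix polynomials by tensor flattenings goes back to Haagerup & Pisier (1993); see also Bandeira et al. (2025). Our perturbation resembles the greedy step of Barak et al. (2015), and positive-definite polynomial kernels appear in the zonotope lower bounds of Bourgain et al. (1989). The upper bound uses the near-roundness of random $\ell_1$ sections (Figiel et al., 1977), in a gradient form related to Plan & Vershynin (2013).

## 3 PROBLEM SETUP

**Trial and cohort.** The trial has $n$ independent units with fixed features $\phi_i\in\mathbb R^p$. Assignments $A_i\sim\mathrm{Bern}(1/2)$ are independent of the potential outcomes, which lie in $[0,1]$. The cohort has fixed features $\phi_1^B,\dots,\phi_m^B$, not all equal, with mean $\bar\phi^B$. Put $G=\sum_i\phi_i\phi_i^\top$.

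**Assumption 1** (Exact model and identified exchanges). *For an unknown $\theta$, the mean treatment effect is $\phi_i^\top\theta$ for trial unit $i$ and $(\phi_j^B)^\top\theta$ for cohort member $j$. Every difference $\phi_j^B-\phi_{j'}^B$ lies in $\mathrm{Range}(G)$.*

As in the main results of Anonymous (2026), cohort effects have no further range restriction. The score $T_i=(2A_i-1)(2Y_i-1)$ lies in $[-1,1]$ and has mean $\phi_i^\top\theta$. Define
$$\vartheta=G^{1/2}\theta,\qquad \widehat\vartheta=(G^\dagger)^{1/2}\sum_i\phi_iT_i,\qquad v_j=(G^\dagger)^{1/2}(\phi_j^B-\bar\phi^B).$$
Then $\sum_jv_j=0$, and $\langle v_j,\vartheta\rangle$ is the centered effect of member $j$. Its *noise scale* $\sigma_j=\|v_j\|$ bounds the standard deviation of $\langle v_j,\widehat\vartheta\rangle$. Write $v_j=\sigma_ju_j$ with $u_j$ a unit vector, and set
$$W=\sum_j\sigma_j,\qquad M=\sum_j\sigma_ju_ju_j^\top,\qquad d_*=W/\|M\|.$$
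Unlabelled norms are Euclidean or operator norms. Since $\operatorname{tr}M=W$, the number $d_*$ is an effective dimension of the cohort.

**Regret and excess.** With $v_I=\sum_{j\in I}v_j$, the optimal centered welfare and the regret of a size-$k$ set are
$$F_k(\vartheta)=\max_{|J|=k}\langle v_J,\vartheta\rangle,\qquad R_\vartheta(I)=F_k(\vartheta)-\langle v_I,\vartheta\rangle .$$
Fix $\delta\in(0,1/10]$. A *procedure* is any possibly randomized map from the trial data to a size-$k$ set $\widehat I$ and a number $\widehat C$. It has *excess at most $r$* if, under every trial law in the model,
$$\mathbb P\{R_\vartheta(\widehat I)\le\widehat C\le R_\vartheta(\widehat I)+r\}\ge1-\delta. \tag{1}$$
Let $r_k^*$ be the infimum of such $r$ over all procedures for the given trial and cohort features. For a fixed $\gamma\in(0,1/2]$, call $k$ *interior* if $\gamma m\le k\le(1-\gamma)m$.

**The matching benchmark.** Put $\beta=\sqrt{2\log(m(m-1)/\delta)}$. Under balanced assignment, the certificate of Anonymous (2026) is
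$$C^{\rm match}(I)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\big\{\langle v_j-v_i,\widehat\vartheta\rangle+\beta\|v_j-v_i\|\big\},$$
where $\mathcal M$ ranges over partial matchings from $I$ to its complement. Let $r_k^{\rm match}$ be its smallest excess when paired with a given selection rule.

**Proposition 1** (Excess of matching). *Under Assumption 1, for every selection rule and interior $k$,*
$$\gamma\beta W/2\le r_k^{\rm match}\le2\beta W .$$

The proof is in Appendix A.1. Up to a logarithm, the available improvement is therefore $W/r_k^*$.

## 4 METHOD

### 4.1 Certification by Euclidean approximation

Suppose $G\succ0$ and the trial splits into two fixed parts, each with Gram matrix $G/2$. Strata of even size with indicator features are one example. Define
$$\widehat\vartheta^{(l)}=2G^{-1/2}\sum_{i\in\text{part }l}\phi_iT_i\quad(l=1,2),\qquad \widehat\rho=\sqrt{\langle\widehat\vartheta^{(1)},\widehat\vartheta^{(2)}\rangle_+}.$$
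The statistic $\widehat\rho$ estimates $\|\vartheta\|$. A *Gaussian cohort* has $\phi_j^B=n^{-1/2}G^{1/2}a_j$ with independent $a_j\sim N(0,I_p)$. It is drawn once and then held fixed.

Select the empirical welfare maximizer $\widehat I$, which consists of the $k$ largest scores $\langle a_j,\widehat\vartheta\rangle$ from the whole trial. Let $\varphi$ be the standard normal density, and let $\kappa_k$ be $m$ times its value at the upper $k/m$ quantile. Report
$$\widehat C=\frac1{\sqrt n}\left\{\kappa_k\left(\widehat\rho-\frac{\widehat\rho^{\,2}}{\|\widehat\vartheta\|}\right)+\Delta\right\},\qquad \Delta=24K\kappa_kp^{1/4}+2K\Lambda\sqrt p, \tag{2}$$
where $0/0=0$, $K=\sqrt{3/\delta}$, and $\Lambda=170\gamma^{-1}\sqrt{m(p+1)\log(5m+5)}$. The first term estimates the regret in an infinite Gaussian population. The radius covers sampling error and the departure of the realized cohort from that population.

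### 4.2 Priors that differ by a phase

Let $\mathcal V$ be the span of the $v_j$, and let $S$ be a symmetric real tensor of even order $L$ on $\mathcal V$. Write $S[y^l]$ for the contraction of $l$ slots with $y$, extended multilinearly to complex $y$. For independent standard Gaussian vectors $x',x,y$ in $\mathcal V$, put $z=x+\mathrm iy$ and
$$\Theta_\alpha=s\Big(x'+x+\lambda\operatorname{Re}\big(e^{\mathrm i\alpha}S[\bar z^{\,L-1}]\big)\Big),\qquad\alpha\in\mathbb R. \tag{3}$$
Here $s$ and $\lambda$ are small. Rotation invariance of $z$ makes every moment of degree below $L$ independent of $\alpha$, for any $S$. We are thus free to align $S$ with the cohort, so that $\Theta_0$ and $\Theta_\pi$ have different optimal welfare.

## 5 THEORETICAL ANALYSIS

### 5.1 A limit for every cohort

**Theorem 2** (Lower bound on excess). *For $\varepsilon>0$ and $\gamma\in(0,1/2]$ there is $c(\varepsilon,\gamma)>0$ such that, for every trial and cohort satisfying Assumption 1,*
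$$r_k^*\ \ge\ c(\varepsilon,\gamma)\,m^{-\varepsilon}\,W\max\left\{m^{-1/6},\ p^{-1/4},\ \sqrt{d_*/m}\right\} \tag{4}$$
*in each of the following cases:*

*(a) $k=m/2$, with $m$ even;*

*(b) all but at most $\gamma m$ of the interior capacities $k$, provided $\min_j\sigma_j\ge\gamma W/m$.*

Appendix B gives the proof, which uses only binary outcomes and places no condition on $n$. Part (a) allows arbitrary correlations and noise scales. Since (1) concerns only the selected allocation, the bound also applies to certificates that cover all allocations simultaneously.

### 5.2 Attainment and sharp exponents

**Theorem 3** (Certification on Gaussian cohorts). *Under Assumption 1, let the trial be as in Section 4.1 and let $p\le m$. With probability at least $0.9$ over a Gaussian cohort, for every interior $k$, procedure (2) has excess at most*
$$C(\gamma,\delta)\,\frac{mp^{1/4}+p\sqrt{m\log m}}{\sqrt n}.$$

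The proof is in Appendix A.2. The favorable event depends only on the cohort. On it, (1) holds for every trial law in the model.

**Corollary 4** (Sharp exponents). *Fix $\varepsilon>0$ and let $m\ge m_0(\varepsilon,\gamma,\delta)$ be even. Write $A\approx B$ if $m^{-\varepsilon}\le A/B\le m^\varepsilon$.*

*(a) In the setting of Theorem 3, suppose $(\log m)^2\le p\le m$. With probability at least $0.8$ over the cohort, for $k=m/2$ and for all but at most $\gamma m$ interior capacities,*
$$r_k^*\approx\frac{mp^{1/4}+p\sqrt m}{\sqrt n},\qquad \frac{r_k^{\rm match}}{r_k^*}\approx\min\left\{p^{1/4},\sqrt{m/p}\right\}.$$

*(b) Over all trials and $m$-person cohorts that satisfy Assumption 1 with at most $p$ features,*
$$\sup\ \frac{r_{m/2}^{\rm match}}{r_{m/2}^*}\approx\min\{p^{1/4},m^{1/6}\}.$$

In part (a), the squared excess per member is about $(\sqrt p+p^2/m)/n$, compared with $p/n$ for matching. The term $p^2/m$ is the cost of certifying a realized cohort in place of its population.

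The argument also answers a question that involves no allocation.

**Corollary 5** ($\ell_1$ norms of linear images). *Let $V$ be any matrix with rows $v_1,\dots,v_m$. If an estimator based on $N(\vartheta,I)$ is within $r$ of $\|V\vartheta\|_1$ with probability at least $0.9$ for every $\vartheta$, then*
$$r\ge c(\varepsilon)\,m^{-1/6-\varepsilon}\sum_j\|v_j\|\qquad\text{for every }\varepsilon>0.$$
*For all large $m$, some nonzero $V$ admits such an estimator with $r\le Cm^{-1/6}\sqrt{\log m}\,\sum_j\|v_j\|$.*

Appendix C proves both corollaries.

## 6 CONCLUSION

At half capacity and under the exact model, the worst-case excess of the matching certificate can be reduced by a power of the cohort size, and the best exponent is $1/6$. Gaussian cohorts of dimension $m^{2/3}$ attain this exponent. No other cohort geometry or selection rule exceeds it.

**Limitations and future work.** We have not determined the exponent for arbitrary cohorts at other capacities, including $k=o(m)$, or whether $m^\varepsilon$ can be replaced by a power of $\log m$. The results concern worst-case excess without model residuals. Certificate (2) is proved only for the empirical welfare maximizer, and it relies on a cohort property for which we give no efficient test. Its constants are large, so the improvement is asymptotic, and we report no experiments.

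## A THE TWO CERTIFICATES

### A.1 Excess of matching

*Proof of Proposition 1.* Corollary 5 of Anonymous (2026) states that, with probability at least $1-\delta$ and simultaneously for all $I$,
$$0\le C^{\rm match}(I)-R_\vartheta(I)\le2\beta\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\|v_j-v_i\|.$$
The edges of a matching are disjoint, so the right side is at most $2\beta W$.

For the lower bound, let all outcomes equal $1/2$. Then $\vartheta=\widehat\vartheta=0$ and regret is zero. Fix $I$, and let $\bar x$ be the mean of $\|v_i-v_j\|$ over $i\in I$, $j\notin I$. The triangle inequality through a random member of the other group bounds the mean distance within either group by $2\bar x$. Since $\sigma_j\le m^{-1}\sum_i\|v_j-v_i\|$, we get $W\le2m\bar x$. A uniformly random matching of size $\min(k,m-k)$ has expected total length at least $\gamma m\bar x\ge\gamma W/2$. Hence $C^{\rm match}(I)\ge\gamma\beta W/2$. ∎

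### A.2 Gaussian cohorts

Write $a_I=\sum_{j\in I}a_j$ and $H(\vartheta)=\max_{|I|=k}\langle a_I,\vartheta\rangle-\kappa_k\|\vartheta\|$.

**Lemma 6** (Euclidean approximation). *If $p\le m$, then with probability at least $0.9$ the function $H$ is $\Lambda$-Lipschitz for every interior $k$.*

*Proof.* Let $\tilde A$ have rows $\tilde a_j=(a_j,1)$, and define
$$\Lambda_0=\sup_{\mathcal H}\Big\|\sum_j\big(\mathbf 1_{\mathcal H}(a_j)\tilde a_j-\mathbb E\,\mathbf 1_{\mathcal H}(a_j)\tilde a_j\big)\Big\|,$$
where $\mathcal H$ ranges over open halfspaces. Symmetrize with random signs, at the cost of a factor two. Halfspaces cut out at most $(m+1)^{p+1}$ subsets of the points. A $1/2$-net of the unit sphere with at most $5^{p+1}$ points captures the norm within another factor two. For each subset and net point, the signed sum is conditionally sub-Gaussian with variance proxy $\|\tilde A\|^2$. Since $\mathbb E\|\tilde A\|\le2\sqrt m+\sqrt p\le3\sqrt m$,
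$$\mathbb E\Lambda_0\le12\sqrt{2m(p+1)\log(5m+5)}.$$
Markov's inequality gives $\Lambda_0\le\gamma\Lambda$ with probability at least $0.9$.

Take a unit vector $\omega$ with distinct scores $\langle a_j,\omega\rangle$. Its top-$k$ set is $I=\{j:\langle a_j,\omega\rangle>t\}$ for some $t$. If $\alpha$ is the standard normal tail probability at $t$, then
$$\|a_I-m\varphi(t)\omega\|\le\Lambda_0,\qquad|k-m\alpha|\le\Lambda_0.$$
As a function of $\alpha\in[0,1]$, the value $\varphi(t)$ is concave and lies in $[0,1/2]$. Its chords through $k/m\in[\gamma,1-\gamma]$ therefore have absolute slope at most $1/(2\gamma)$. Thus
$$\|a_I-\kappa_k\omega\|\le\Lambda_0+\Lambda_0/(2\gamma)\le\Lambda.$$
This bounds $\|\nabla H\|$ outside finitely many hyperplanes. ∎

*Proof of Theorem 3.* Fix a cohort satisfying Lemma 6. Put $\rho=\|\vartheta\|$, $\xi^{(l)}=\widehat\vartheta^{(l)}-\vartheta$, and $\xi=\widehat\vartheta-\vartheta=(\xi^{(1)}+\xi^{(2)})/2$. The $\xi^{(l)}$ are independent and centered, with covariance at most $2I$. By second moments, with probability at least $1-\delta$,
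$$\|\xi\|\le K\sqrt p,\qquad|\langle\xi,\vartheta\rangle|\le K\rho,\qquad|\langle\xi^{(1)},\xi^{(2)}\rangle|\le2K\sqrt p.$$
Work on this event.

**Approximating regret.** The vector $a_{\widehat I}$ is a subgradient of $\kappa_k\|\cdot\|+H$ at $\widehat\vartheta$. Comparing directional derivatives gives $a_{\widehat I}=\kappa_k\omega+e$ with $\|e\|\le\Lambda$. Here $\omega=\widehat\vartheta/\|\widehat\vartheta\|$, or some vector of norm at most one if $\widehat\vartheta=0$. Optimality of $\widehat I$ gives $\langle e,\widehat\vartheta\rangle=H(\widehat\vartheta)$. Hence
$$\big|\sqrt n\,R_\vartheta(\widehat I)-\kappa_k(\rho-\langle\omega,\vartheta\rangle)\big|=\big|H(\vartheta)-H(\widehat\vartheta)+\langle e,\xi\rangle\big|\le2K\Lambda\sqrt p. \tag{5}$$

**Estimating the approximation.** Put $b=4Kp^{1/4}$. We have $\widehat\rho\le\|\widehat\vartheta\|$ and $|\widehat\rho^{\,2}-\rho^2|\le2K(\rho+\sqrt p)$. Treating $\rho\le p^{1/4}$ and $\rho>p^{1/4}$ separately gives $|\widehat\rho-\rho|\le b$.

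We claim that $\big|\langle\omega,\vartheta\rangle-\widehat\rho^{\,2}/\|\widehat\vartheta\|\big|\le5b$. If $\rho\le2b$, the two terms have absolute values at most $2b$ and $3b$. If $\rho>2b$, then $\|\widehat\vartheta\|\ge\rho/2$ and $|\langle\widehat\vartheta,\vartheta\rangle-\widehat\rho^{\,2}|\le3K(\rho+\sqrt p)$. The difference is then at most $6K+6K\sqrt p/\rho\le5b$.

Together with (5), these bounds place $\kappa_k(\widehat\rho-\widehat\rho^{\,2}/\|\widehat\vartheta\|)$ within $\Delta$ of $\sqrt n\,R_\vartheta(\widehat I)$. Thus (1) holds with $r=2\Delta/\sqrt n$, and $\kappa_k\le m$ gives the stated bound. ∎

## B PROOF OF THE LOWER BOUND

Assume $\varepsilon\le1/2$, put $s=m^{-\varepsilon}$, and let $k$ be interior. Constants $c,C>0$ depend only on $\varepsilon,\gamma$ and any displayed subscript. Except for the first claim of Lemma 7, we assume $m\ge m_0(\varepsilon,\gamma)$. Smaller $m$ is handled at the end. We work in $\mathcal V$, whose dimension is at most $\min(m,p)$.

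Define
$$D=\max_{J\subseteq[m]}\|v_J\|\ge W/m,\qquad \Psi(\vartheta,t)=kt+\sum_j(\langle v_j,\vartheta\rangle-t)_+ .$$
Then $F_k(\vartheta)=\min_t\Psi(\vartheta,t)$, and $\Psi(\cdot,t)$ is $D$-Lipschitz. We also have
$$F_k(\vartheta)\ge\gamma\sum_j\langle v_j,\vartheta\rangle_+. \tag{6}$$
Indeed, let $J$ index the positive terms. The weights $k/m+\gamma(\mathbf 1_J(j)-|J|/m)$ lie in $[0,1]$ and sum to $k$. They are therefore a mixture of size-$k$ allocations, and their centered welfare is the right side of (6).

### B.1 Reduction to Gaussian estimation

Let $q_i$ be the projection of $(G^\dagger)^{1/2}\phi_i$ onto $\mathcal V$. Then $\sum_iq_iq_i^\top=I_{\mathcal V}$, so $\|q_i\|\le1$ and $\sum_i\|q_i\|^2\le m$. Set
$$\Omega=\{\vartheta\in\mathcal V:\ \|\vartheta\|\le m,\ \max_i|\langle q_i,\vartheta\rangle|\le1\}.$$

**Lemma 7** (Reduction). *If a procedure has excess at most $r$, then $r\ge\gamma D/5$. Moreover, there are $\bar r\le Cr\sqrt{\log m}$ and a randomized estimator $\widehat F$ based on $X\sim N(\vartheta,I_{\mathcal V}/2)$ such that*
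$$\bar r\ge D,\qquad\mathbb P\{|\widehat F-F_k(\vartheta)|>\bar r\}\le0.12\quad\text{for all }\vartheta\in\Omega. \tag{7}$$

*Proof.* For $\vartheta\in\mathcal V$, the parameter $\theta=(G^\dagger)^{1/2}\vartheta$ has trial effects $\mu_i=\langle q_i,\vartheta\rangle$. When $|\mu_i|\le1$, let $\mathbb P_\vartheta$ have Bernoulli outcomes with mean $(1+\mu_i)/2$ under treatment and $(1-\mu_i)/2$ under control. The $T_i$ are then independent signs with means $\mu_i$. They are independent of the assignments, and together with the assignments they determine the data.

If $\max_i|\mu_i|\le1/2$, the total variation distance from this sign law to the one with means $\mu'$ is at most $\|\mu-\mu'\|$. This follows from Pinsker's inequality and $\mathrm{KL}\le\sum_i(\mu_i'-\mu_i)^2/(1-\mu_i^2)$.

**The bound on $D$.** Choose a unit $u\in\mathcal V$ with $\sum_j\langle v_j,u\rangle_+\ge D$. Under $\mathbb P_0$, the three inequalities $\widehat C\le r$ and $R_{\pm u/5}(\widehat I)\le\widehat C$ hold together with probability at least $1-3\delta-2/5>0$. By (6), every $I$ satisfies
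$$R_{u/5}(I)+R_{-u/5}(I)=F_k(u/5)+F_k(-u/5)\ge2\gamma D/5.$$
Hence $r\ge\gamma D/5$.

**Simulating the trial.** Adding and subtracting independent $N(0,I/2)$ noise turns $X$ into independent $X_1,X_2\sim N(\vartheta,I)$. Let $Q$ have rows $q_i$, and let $Z'\sim N(0,I_n)$ be independent. Then
$$X'=QX_1+(I-QQ^\top)Z'\sim N(\mu,I_n).$$
Put $h=4\sqrt{\log m}\ge2$. Draw conditionally independent signs whose conditional means are $X_i'/h$ clipped to $[-1,1]$.

These signs are independent with means $b(\mu_i)$, where $b(0)=0$ and $b'(t)=\mathbb P\{|N(t,1)|<h\}/h$. For $|t|\le1$, the Gaussian tail bound gives $|b(t)-t/h|\le m^{-2}|t|$. For $\vartheta\in\Omega$, the signs and fresh assignments therefore have a law within total variation $1/m$ of $\mathbb P_{\vartheta/h}$.

Run the procedure on these data and set $\widehat F=h\widehat C+\langle v_{\widehat I},X_2\rangle$. Regret is positively homogeneous in $\vartheta$, the vector $X_2$ is independent of $\widehat I$, and $\|v_{\widehat I}\|\le D$. The error is thus at most $\bar r=hr+3D$, except with probability $\delta+1/m+0.003\le0.12$. ∎

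From here on, the only property of the procedure that we use is (7).

### B.2 Comparison of two priors

Call a random vector $\Theta$ in $\mathcal V$ *admissible* if $\mathbb P(\Theta\notin\Omega)\le0.01$ and $\operatorname{Var}f(\Theta)\le1$ for every 1-Lipschitz $f$. The first condition follows from
$$\|\langle q,\Theta\rangle\|_{L^l}\le C_l\,s\|q\|\qquad\text{for all }q\in\mathcal V,\ l\ge2. \tag{8}$$
Indeed, Markov's inequality with $l=\lceil2/\varepsilon\rceil$ gives $\sum_i\mathbb P(|\langle q_i,\Theta\rangle|>1)\le Cs^lm\le C/m$. The case $l=2$ gives $\mathbb P(\|\Theta\|>m)\le C/m$.

Define $\bar F_k(\Theta)=\min_t\mathbb E\Psi(\Theta,t)$. Below, $Z\sim N(0,I_{\mathcal V}/2)$ is independent of the prior.

**Lemma 8** (Two priors). *Assume (7). If $\Theta,\Theta'$ are admissible and $\mathrm{TV}(\Theta+Z,\Theta'+Z)\le1/2$, then $|\bar F_k(\Theta)-\bar F_k(\Theta')|\le122\,\bar r$.*

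*Proof.* Put $\bar F=\bar F_k(\Theta)$ and $e=10D$. The function $\mathbb E\Psi(\Theta,\cdot)$ is convex and tends to infinity in both directions. Choose a minimizer $t_0$ and points $t_-<t_0<t_+$ at which it equals $\bar F+3e$. Let $t_1=(t_-+t_+)/2$.

By Chebyshev's inequality, with probability at least $0.96$ the random function $\Psi=\Psi(\Theta,\cdot)$ is within $e$ of its mean at these four points. Then $\Psi(t_0)\le\bar F+e<\Psi(t_\pm)$, so its minimum lies in $[t_-,t_+]$. For $t$ in that interval, convexity gives
$$\Psi(t)\ge2\Psi(t_1)-\Psi(2t_1-t)\ge2(\bar F-e)-(\bar F+4e)=\bar F-6e.$$
Hence $|F_k(\Theta)-\bar F|\le60D$.

Under either prior, $\widehat F$ is therefore within $61\bar r$ of the corresponding value of $\bar F_k$ with probability at least $0.83$. The total variation bound forces the two intervals to intersect. ∎

**Lemma 9** (Concentrated cohorts). *Assume (7). If $P_E$ is the orthogonal projection onto a subspace of $\mathcal V$ of dimension at most $d$, where $d\ge1$, then*
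$$\bar r\ge c\,m^{-\varepsilon}d^{-1/4}\sum_j\|P_Ev_j\|.$$

*Proof.* Compare $0$ with $\Theta=sd^{-1/4}P_Ex$, where $x$ is standard Gaussian. Both are admissible. With $a=2s^2d^{-1/2}$, the relative entropy of $\Theta+Z$ with respect to $Z$ is at most $\frac d2(a-\log(1+a))\le s^4$. Also $\bar F_k(0)=0$, while (6) gives
$$\bar F_k(\Theta)\ge\mathbb EF_k(\Theta)\ge csd^{-1/4}\sum_j\|P_Ev_j\|.$$
Apply Lemma 8. ∎

### B.3 A tensor aligned with the cohort

A *flattening* of a tensor is the matrix obtained by dividing its slots into two nonempty groups.

**Lemma 10** (Aligned tensor). *Suppose an orthogonal projection $P$ and a number $d\ge1$ satisfy*
$$\|PMP\|\le W/d,\qquad\sum_j\|Pv_j\|\ge W/2. \tag{9}$$
*There is a symmetric tensor $S$ of even order $L\in[2/\varepsilon,C]$ whose flattenings all have operator norm at most one, such that $S[u_j^L]\ge0$ for all $j$ and*
$$\sum_j\sigma_jS[u_j^L]\ge c\,m^{-\varepsilon}W\sqrt{d/m}. \tag{10}$$

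*Proof.* Put $b_i=Pu_i$ and $\rho_{ij}=\langle b_i,b_j\rangle=\langle b_i,u_j\rangle$. By (9), the set
$$J=\{i:\|b_i\|\ge1/4,\ \sigma_i\ge W/(8m)\}$$
has $\sum_{i\in J}\sigma_i\ge W/8$. For even $a$, define $\deg_a(i)=\sum_j\sigma_j\rho_{ij}^a$. All terms are nonnegative, so for $i\in J$,
$$16^{-a}W/(8m)\le\deg_a(i)\le W. \tag{11}$$

**Choosing the order.** Let $N=\lceil1/\varepsilon\rceil$ and $a_l=2^{l+1}N$ for $0\le l\le N$. By (11), $\deg_{a_0}(i)/\deg_{a_N}(i)\le Cm$. Each $i\in J$ therefore has some $l<N$ with $\deg_{a_l}(i)\le Cm^\varepsilon\deg_{2a_l}(i)$. One value $a=a_l$ works for a subset $J'$ with $\sum_{i\in J'}\sigma_i\ge W/(8N)$. Set $L=2a$ and
$$S=\sqrt{\frac dW}\ \sum_{i\in J'}\frac{\sigma_i}{\sqrt{\deg_a(i)}}\ b_i^{\otimes L}.$$
Since $L$ is even, $S[u_j^L]\ge0$. Moreover,
$$\sum_j\sigma_jS[u_j^L]=\sqrt{\frac dW}\sum_{i\in J'}\sigma_i\frac{\deg_{2a}(i)}{\sqrt{\deg_a(i)}}\ge cm^{-\varepsilon}\sqrt{\frac dW}\sum_{i\in J'}\sigma_i\sqrt{\deg_a(i)}.$$
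Now (11) gives (10).

**Bounding the flattenings.** By symmetry, it suffices to consider groups of sizes $l$ and $L-l$ with $1\le l\le a$. This flattening is $\sqrt{d/W}\,V_1V_2^\top$, where $V_1$ has columns $\sqrt{\sigma_i}\,b_i^{\otimes l}$ and $V_2$ has columns $\sqrt{\sigma_i/\deg_a(i)}\,b_i^{\otimes(L-l)}$, for $i\in J'$.

The matrix $(\rho_{ij})$ is positive semidefinite with diagonal at most one. By the Schur product theorem, entrywise multiplication by it does not increase the norm of a positive semidefinite matrix. Hence
$$\|V_1^\top V_1\|\le\big\|(\sqrt{\sigma_i\sigma_j}\,\rho_{ij})\big\|\le\|PMP\|\le W/d,$$
$$\|V_2^\top V_2\|\le\left\|\left(\sqrt{\frac{\sigma_i\sigma_j}{\deg_a(i)\deg_a(j)}}\ \rho_{ij}^a\right)\right\|.$$
The last matrix is symmetric and is similar to $(\sigma_j\rho_{ij}^a/\deg_a(i))$, which is nonnegative with row sums at most one. Its norm is therefore at most one. ∎

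### B.4 The phase cannot be detected

Fix this $S$ in (3), and let $|\lambda|\le1$. Write $\xi=(x',x,y)$, $U=\operatorname{Re}S[\bar z^{\,L-1}]$, and $B=S[\bar z^{\,L-2}]$. The subscript HS denotes the Euclidean norm of a tensor's entries.

**Lemma 11** (Moment bounds). *For every unit $u\in\mathcal V$ and $l\ge2$,*
$$\big\|\langle u,S[\bar z^{\,L-1}]\rangle\big\|_{L^l}\le C_l,\qquad\mathbb E\|S[\bar z^{\,L-1}]\|^2\le Cm,\qquad\mathbb E\|B\|^{2L}\le Cm.$$

*Proof.* We have $\mathbb Ez_az_b=0$ and $\mathbb Ez_a\bar z_b=2\cdot\mathbf 1\{a=b\}$. Wick's formula and the flattening bound give
$$\mathbb E|\langle u,S[\bar z^{\,L-1}]\rangle|^2=2^{L-1}(L-1)!\,\|S[u]\|_{\rm HS}^2\le C.$$
A Gaussian polynomial of degree at most $L$ has $L^l$ norm at most $(l-1)^{L/2}$ times its $L^2$ norm, by hypercontractivity. This proves the first claim. Summing over an orthonormal basis proves the second, and also shows $\|S\|_{\rm HS}^2\le m$.

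For the third, use $\|B\|^{2L}\le\operatorname{tr}(BB^*)^L$. Wick's formula writes the expected trace as a sum of at most $C$ complete contractions of $2L$ copies of $S$, with coefficients at most $C$. The trace joins the copies in a cycle. No copy is contracted with itself, since each carries only $z$ or only $\bar z$.

Evaluate a contraction in cyclic order. The first copy is a vector of norm at most $\sqrt m$. Each intermediate copy has a slot joined to an earlier copy and a slot joined to a later one. It therefore acts as a flattening tensored with an identity, and does not increase the norm. The last copy contributes an inner product with a vector of norm at most $\sqrt m$. Each contraction is thus at most $m$ in absolute value. ∎

The Jacobian of (3) satisfies $\|\nabla_\xi\Theta_\alpha\|\le s(2+L\|B\|)$. Hence, uniformly in $\alpha$,
$$\big\|\,\|\nabla_\xi\Theta_\alpha\|\,\big\|_{L^{2L}}\le Csm^{1/(2L)}\le1,\qquad\|\partial_\alpha\Theta_\alpha\|_{L^2}\le Cs\sqrt m. \tag{12}$$
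Lemma 11 gives (8). The Gaussian Poincaré inequality and (12) then show that $\Theta_\alpha$ is admissible.

**Lemma 12** (Hidden phase). *We have $\mathrm{TV}(\Theta_0+Z,\Theta_\pi+Z)\le C/m$.*

*Proof.* **Matching moments.** Replacing $z$ by $e^{\mathrm it}z$ shows that $\Theta_{Lt}$ has the law of
$$s\Big(x'+\operatorname{Re}\big\{e^{\mathrm it}(z+\lambda S[\bar z^{\,L-1}])\big\}\Big).$$
For a polynomial $\Pi$ of degree below $L$, the function $t\mapsto\mathbb E\Pi(\Theta_{Lt})$ is therefore a trigonometric polynomial of degree below $L$. By (3) it has period $2\pi/L$, so it is constant.

**Approximating a test.** Let $w(\vartheta)=\mathbb P(\vartheta+Z\in\mathcal A)$ for a measurable set $\mathcal A$. Bessel's inequality for the Hermite expansion of the indicator gives $\|\nabla^Lw\|_{\rm HS}^2\le2^LL!$ everywhere.

Fix $\alpha$. Choosing homogeneous parts from the highest degree down, take $\Pi$ of degree below $L$ such that $\tilde w=w-\Pi$ satisfies
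$$\mathbb E\nabla^l\tilde w(\Theta_\alpha)=0\qquad(1\le l<L).$$
Pisier's (1986) Gaussian inequality implies that, for a smooth Euclidean-valued $f$ with polynomially bounded derivative and $q\ge2$,
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^q}\le\tfrac\pi2\sqrt q\,\big\|\,\|\nabla f(\xi)\|_{\rm HS}\big\|_{L^q}.$$
Apply it to $f=(\nabla^l\tilde w)\circ\Theta_\alpha$ with $q(l)=2L/(L-l+1)$, measuring tensors in the HS norm. Since $1/q(l)=1/q(l+1)+1/(2L)$, the chain rule, Hölder's inequality and (12) give
$$\|\nabla^l\tilde w(\Theta_\alpha)\|_{L^{q(l)}}\le Csm^{1/(2L)}\,\|\nabla^{l+1}\tilde w(\Theta_\alpha)\|_{L^{q(l+1)}}.$$
Iterating from $l=1$ to $L-1$ and using $\nabla^L\tilde w=\nabla^Lw$ yields
$$\|\nabla\tilde w(\Theta_\alpha)\|_{L^2}\le Cs^{L-1}\sqrt m.$$

**Integrating over the phase.** Hold $\Pi$ fixed. Its expectation does not depend on the phase, so at the chosen $\alpha$,
$$\Big|\frac{d}{d\alpha}\mathbb Ew(\Theta_\alpha)\Big|=\big|\mathbb E\langle\nabla\tilde w(\Theta_\alpha),\partial_\alpha\Theta_\alpha\rangle\big|\le Cs^Lm\le C/m.$$
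The last step uses $L\ge2/\varepsilon$. Integrate over $[0,\pi]$ and take the supremum over $\mathcal A$. ∎

### B.5 The phase changes optimal welfare

**Lemma 13** (Spread cohorts). *Assume (9). For $k=m/2$ there is $\lambda\in[-s,s]$ with*
$$|\bar F_k(\Theta_0)-\bar F_k(\Theta_\pi)|\ge c\,m^{-3\varepsilon}W\sqrt{d/m}.$$
*If $\min_j\sigma_j\ge\gamma W/m$, the same holds for all but at most $\gamma m$ interior $k$.*

*Proof.* Let $f_k(\lambda)=\bar F_k(x'+x+\lambda U)$. The difference in the statement equals $s|f_k(\lambda)-f_k(-\lambda)|$. We first show, for the stated capacities, that
$$|f_k'(0)|\ge c\,m^{-\varepsilon}W\sqrt{d/m},\qquad\sup_{|\lambda|\le s}|f_k^{(l)}(\lambda)|\le C_lW\quad(l\ge1). \tag{13}$$

Let $g$ be standard normal and $\chi(t)=\mathbb E(t+g)_+$. Every derivative of $\chi$ of positive order is bounded, and $\chi''=\varphi$. Averaging over $x'$ gives $f_k(\lambda)=\min_t\{kt+\psi(\lambda,t)\}$, where
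$$\psi(\lambda,t)=\sum_j\sigma_j\,\mathbb E\chi\big(\langle u_j,x+\lambda U\rangle-t/\sigma_j\big).$$
A member with $\sigma_j=0$ contributes $(-t)_+$ instead. Such members occur only in the half-capacity case, where we use $t=0$ and omit them.

**The first derivative.** The component of $z$ orthogonal to $u_j$ is independent of $\langle u_j,z\rangle$ and invariant under phase rotation. Every term of $S[\bar z^{\,L-1}]$ containing it therefore has conditional mean zero. The Hermite identity $\mathbb E(t-\mathrm ig)^{L-1}=\mathrm{He}_{L-1}(t)$ then gives
$$\mathbb E\big[\langle u_j,U\rangle\mid\langle u_j,x\rangle\big]=S[u_j^L]\,\mathrm{He}_{L-1}(\langle u_j,x\rangle).$$
Let $\varphi_2$ be the $N(0,2)$ density. Gaussian integration by parts yields
$$\Gamma(t):=\partial_\lambda\psi(0,t)=\sum_j\sigma_jS[u_j^L]\,\varphi_2^{(L-2)}(t/\sigma_j). \tag{14}$$
Since $L$ is even, $\varphi_2^{(L-2)}(0)\ne0$. By (10), $|\Gamma(0)|\ge cm^{-\varepsilon}W\sqrt{d/m}$.

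**Half capacity.** If $k=m/2$, then $\Psi(\vartheta,t)=\frac12\sum_j|\langle v_j,\vartheta\rangle-t|$. The vector $x'+x+\lambda U$ is an odd function of $\xi$, so its law is symmetric. The expected objective is thus convex and even in $t$, and $f_k(\lambda)=\psi(\lambda,0)$. Equation (14) and Lemma 11 give (13).

**Other capacities.** Both bounds in (13) are homogeneous in the $v_j$, so we may assume $W=m$ and $\sigma_j\ge\gamma$. By Lemma 11, all partial derivatives of $\psi/m$ of order $l\ge1$ are bounded by $C_l$.

The minimizer $t_k$ at $\lambda=0$ solves $\sum_j\mathbb P(\sqrt2\sigma_jg>t)=k$. Markov's inequality and symmetry give $|t_k|\le1/\gamma$. At least half of the $\sigma_j$ lie in $[\gamma,2]$, so
$$c\le\frac{\partial_t^2\psi(0,t)}m=\frac1m\sum_j\frac{\varphi_2(t/\sigma_j)}{\sigma_j}\le C\qquad\text{for }|t|\le1/\gamma+1.$$
In particular, distinct $t_k$ are at least $c/m$ apart. For $|\lambda|\le s$, the derivative bounds keep this curvature above $c/2$ and keep the minimizer within distance one of $t_k$. Implicit differentiation gives the second bound in (13) and $f_k'(0)=\Gamma(t_k)$.

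It remains to show that $|\Gamma(t_k)|\ge c|\Gamma(0)|$ for all but $\gamma m$ capacities. The weights $\sigma_jS[u_j^L]$ in (14) are nonnegative. Hence $\Gamma/\Gamma(0)$ is entire, equals one at zero, and is bounded by a constant $C_0$ on the complex disc of radius $4/\gamma$. By Jensen's formula it has at most $C$ zeros $\zeta$, counted with multiplicity, in the open disc of radius $2/\gamma$.

Divide by their Blaschke product for that disc. The quotient has no zeros there, is bounded by $C_0$, and has modulus at least one at zero. Harnack's inequality bounds its modulus below by $C_0^{-2}$ on $|t|\le1/\gamma$. On that set, therefore,
$$|\Gamma(t)|\ge C_0^{-2}\,|\Gamma(0)|\prod_\zeta\frac{\gamma|t-\zeta|}{4}.$$
At most $C(\eta m+1)$ of the $t_k$ lie within distance $\eta$ of a zero. A small constant $\eta$ makes this count at most $\gamma m$. The remaining capacities satisfy (13).

**From a derivative to a difference.** Let $l=\lceil2/\varepsilon\rceil$, and let $\Pi$ be the degree-$l$ Taylor polynomial of $f_k(\lambda)-f_k(-\lambda)$ at zero. By (13), its error on $[-s,s]$ is at most $CW/m^2$. Bernstein's inequality for polynomials states that $s|\Pi'(0)|\le l\max_{[-s,s]}|\Pi|$. Thus
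$$\max_{|\lambda|\le s}|f_k(\lambda)-f_k(-\lambda)|\ge\frac{2s|f_k'(0)|}{l}-\frac{CW}{m^2}\ge c\,m^{-2\varepsilon}W\sqrt{d/m},$$
where the last step uses $d\ge1$ and $\varepsilon\le1/2$. Multiply by $s$. ∎

### B.6 Completion of the proof

*Proof of Theorem 2.* Under (7) and (9), Lemmas 8, 12 and 13 give
$$\bar r\ge c\,m^{-3\varepsilon}W\sqrt{d/m} \tag{15}$$
for the capacities in Lemma 13. It suffices to treat the largest of the three terms in (4), so at most one exceptional set of capacities arises.

For $p^{-1/4}$, use Lemma 9 with $E=\mathcal V$. For $\sqrt{d_*/m}$, use (15) with $P=I$ and $d=d_*$.

For $m^{-1/6}$, set $d=\lceil m^{2/3}\rceil$. Let $E$ be spanned by the leading $\min(d,\dim\mathcal V)$ eigenvectors of $M$, and put $P=I-P_E$. Since $\operatorname{tr}M=W$, we have $\|PMP\|\le W/d$. If $\sum_j\|P_Ev_j\|\ge W/2$, use Lemma 9. Otherwise the triangle inequality gives (9), and (15) applies. In both cases $\bar r\ge c\,m^{-3\varepsilon}Wm^{-1/6}$.

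Lemma 7 gives $\bar r\le Cr\sqrt{\log m}$, which proves (4) with $4\varepsilon$ in place of $\varepsilon$ for $m\ge m_0$. For $m<m_0$, use $r\ge\gamma D/5\ge\gamma W/(5m)$ and $d_*\le m$, and decrease $c$. Renaming $\varepsilon$ completes the proof. ∎

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 4.* For a Gaussian cohort, $v_j=n^{-1/2}(a_j-\bar a)$. Suppose $(\log m)^2\le p\le m$. Gaussian concentration shows that, with probability tending to one,
$$\tfrac34\sqrt{p/n}\le\sigma_j\le\tfrac54\sqrt{p/n}\ \text{ for all }j,\qquad\Big\|\sum_ja_ja_j^\top\Big\|\le9m.$$
Then $W\asymp m\sqrt{p/n}$, $d_*\ge cp$, and $\min_j\sigma_j\ge\gamma W/m$. Part (a) follows from Proposition 1, Theorem 2 with $\varepsilon/2$, and Theorem 3.

The upper bound in (b) follows from Proposition 1 and Theorem 2(a). For the lower bound, put $p'=\min(p,\lfloor m^{2/3}\rfloor)$. If $p'\ge(\log m)^2$, apply (a) in dimension $p'$ with a smaller $\varepsilon$. Otherwise $p'^{1/4}\le\sqrt{\log m}$, and the bound $r_k^{\rm match}/r_k^*\ge1$ suffices. ∎

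*Proof of Corollary 5.* We may assume $V\ne0$. Apply Appendix B to the $2m$ vectors $\pm v_j$ with $k=m$ and $\gamma=1/2$, taking the $q_i$ to be an orthonormal basis of their span. Then $F_k(\vartheta)=\|V\vartheta\|_1$.

Choose a unit $u$ with $F_k(u)=D$. The laws $N(0,I)$ and $N(u,I)$ are within total variation $1/2$, so $D\le2r$. Adding noise to $X$ simulates the estimator's observation. Thus (7) holds with $\bar r=2r$, and Appendix B.6 gives the lower bound.

For attainment, take $p=\lfloor m^{2/3}\rfloor$ and rows $a_j$ for which $\Lambda_0\le C\sqrt{mp\log m}$ and $\sum_j\|a_j\|\ge cm\sqrt p$. Such rows exist by the proof of Lemma 6 and Gaussian concentration. Applying the definition of $\Lambda_0$ to two opposite halfspaces shows that
$$\vartheta\mapsto\|V\vartheta\|_1-\sqrt{2/\pi}\,m\|\vartheta\|$$
is $2\Lambda_0$-Lipschitz.

Given $\widehat\vartheta\sim N(\vartheta,I)$, add and subtract an independent standard Gaussian vector to obtain independent $\widehat\vartheta^{(1)},\widehat\vartheta^{(2)}\sim N(\vartheta,2I)$. Form $\widehat\rho$ as in Section 4.1. By the bounds on $\|\xi\|$ and $|\widehat\rho-\rho|$ in Appendix A.2, the estimator
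$$\|V\widehat\vartheta\|_1-\sqrt{2/\pi}\,m\,(\|\widehat\vartheta\|-\widehat\rho)$$
has error at most $C(mp^{1/4}+p\sqrt{m\log m})$ with probability at least $0.9$. This is at most $Cm^{-1/6}\sqrt{\log m}\,\sum_j\|a_j\|$. ∎
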